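# How Much Causal Structure Can Transformers Learn In-Context? The Exact Asymptotic Loss at Fixed Depth and Subpolynomial Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

When each token has one hidden causal parent, a two-layer transformer can perform Bayesian model averaging (BMA) over the causal graph. We determine what transformers achieve when each token has $k$ parents. Sequences have length $H\to\infty$, begin with $H^{1-o(1)}$ parentless tokens, and follow a fixed positive kernel along a random graph. The prompt contains $(\alpha+o(1))\log H$ demonstrations. For all but finitely many $\alpha$, we compute the best limiting next-token loss of softmax transformers of any fixed depth $D$ whose width, number of heads and weights are $H^{o(1)}$. It is the entropy of a token given the parents found by $D-1$ rounds of a greedy rule, which adds a parent when its conditional mutual information with the token exceeds $1/\alpha$. The lower bound is average-case and uses no complexity conjecture. BMA instead uses the set of parents with the best joint information. For symmetric kernels, transformers in this class need strictly more demonstrations than BMA exactly when the parents are dependent given their child. For majority of three with 10% noise, the thresholds are about $8.42\log_2H$ and $5.65\log_2H$.

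## 1 Introduction

In-context learning is often explained as Bayesian inference: the prompt is evidence about a latent task, and the network averages over the posterior (Xie et al., 2022). Wei et al. (2026) made this concrete for latent causal structure. Their prompts contain several sequences generated along one hidden tree. They construct a two-layer transformer whose attention weights are the posterior over each token's parent.

**From One Parent to Several.** With one parent, the hypotheses are the earlier tokens, so a softmax over tokens is a softmax over hypotheses. With $k$ parents there are about $H^k$ hypotheses and still only $H$ positions. A common effect can also make its causes dependent, which is known as *explaining away* (Pearl, 1988). A set of parents then carries more evidence than its members do separately. A deep network might recover this joint evidence, since every token can compute on behalf of later ones. We therefore ask:

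*Which parents can a transformer of a given depth find, and when does it match BMA?* $\qquad(\star)$

**Our Approach.** We give each token $k$ random parents, a fixed positive kernel, and an initial block of $H^{1-o(1)}$ parentless tokens. We optimize the loss over all transformers of fixed depth and subpolynomial scale, meaning that dimensions, activations and Lipschitz constants are $H^{o(1)}$. The weights may have any structure, and arithmetic is exact.

**Main Contributions.** The following hold in this setting as $H\to\infty$, away from finitely many critical values of $\alpha$.

**(1) Construction.** A standard transformer performs one round of greedy parent search in each layer after the first (Theorem 1).

**(2) Matching lower bound.** No transformer of the same depth and subpolynomial scale has a smaller limiting loss (Theorem 2). This is the main result. It is sharp in the loss, the number of layers, and the leading constant of the number of demonstrations.

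**(3) Comparison with BMA.** We compute the limiting Bayes loss (Theorem 3) and characterize when these transformers reach it (Section 4).

## 2 Preliminary

### 2.1 Task Setup

Fix $k\ge1$, a vocabulary $\mathcal V$ of size $d$, and a kernel $\pi:\mathcal V^k\to\Delta(\mathcal V)$ with all entries at least $\pi_{\min}>0$. Fix an invariant law $\mu$: if $X_1,\dots,X_k$ are i.i.d. from $\mu$ and $Y\sim\pi(\cdot\mid X_1,\dots,X_k)$, then $Y\sim\mu$. Such a law exists by Brouwer's theorem and has full support.

For disjoint $S,U\subseteq[k]$, let $\pi_S$ be the conditional law of $Y$ given $X_S$. Write
$$I(U\mid S)=I(Y;X_U\mid X_S),\qquad I(S)=I(Y;X_S),$$
and let $\mathrm{Ent}(Y\mid X_S)$ denote conditional entropy. The $X_i$ are independent, so $I(i\mid S)=I(X_i;Y,X_S)$ is nondecreasing in $S$.

**Data.** The first $H_0$ positions are *roots*, where $H^{1-o(1)}\le H_0\le H/2$. Each $h>H_0$ independently draws parents $\mathrm{pa}(h)=(\mathrm{pa}_1(h),\dots,\mathrm{pa}_k(h))$ uniformly from $[h-1]^k$. Given this graph, we draw $L+1$ independent sequences. Root tokens are i.i.d. from $\mu$, and otherwise $x_h^l\sim\pi(\cdot\mid x^l_{\mathrm{pa}(h)})$.

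The prompt concatenates the sequences and has $N=(L+1)H$ tokens. We call a sequence a *row* and $x_h=(x_h^1,\dots,x_h^{L+1})$ a *column*. The model of Wei et al. has $k=1$ and a single root. Our block of roots makes the sequence asymptotically stationary.

**Loss.** With $h$ uniform on $\{H_0+1,\dots,H\}$, a predictor $f$ has loss
$$\mathcal L(f)=\mathbb E\big[-\log f(x_h^{L+1}\mid x_{1:H}^{1:L},x^{L+1}_{1:h-1})\big].$$
The posterior over graphs factorizes over positions. The minimizer of the loss is therefore
$$f_{\mathrm{BMA}}=\sum_{j\in[h-1]^k}w_j\,\pi(\cdot\mid x_j^{L+1}),\qquad w_j\propto\prod_{l\le L}\pi(x_h^l\mid x_j^l).$$

**Standing assumptions.** As $H\to\infty$, we assume $L=H^{o(1)}$ and $L/\log H\to\alpha\in(0,\infty]$, with the convention $\infty\cdot0=0$. We assume that $\alpha$ is *regular*: $\alpha I(U\mid S)\ne|U|$ for all disjoint $S,U$ with $U\ne\emptyset$. This excludes finitely many values.

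### 2.2 Model Architecture

A transformer of *depth* $D$ and *scale* $B\ge1$ has $K\le B$ heads per layer and states $z_u^t\in[-B,B]^m$, where $d\le m\le B$. The initial state $z_u^0$ is any function of the position $u\in[N]$ and its token. Each layer computes
$$o_{u,a}=\sum_{v\le u}\operatorname{softmax}_v\!\big(s_{t,a,u,v}(z_u^t,z_v^t)\big)\,g_{t,a,v}(z_v^t),\qquad z_u^{t+1}=\Psi_{t,u}(z_u^t,o_{u,1},\dots,o_{u,K}).$$
The maps $s,g,\Psi$ are arbitrary $B$-Lipschitz maps for the supremum norm, and $g,\Psi$ take values in $[-B,B]^m$. The prediction of $x_h^{L+1}$ is the softmax of the first $d$ coordinates of the final state at token $(L+1,h-1)$.

A *standard* transformer has dot-product attention, positional embeddings, residual connections, and ReLU feedforward blocks of bounded depth. If its depth is fixed and its dimensions and parameter magnitudes are $H^{o(1)}$, then it has scale $H^{o(1)}$, after clipping each map to the range of states that occur. Our class also allows rotary embeddings and relative positional biases of any size.

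## 3 Which Parents Can Transformers Find In-Context?

Define the *greedy sets* by
$$S_0=\emptyset,\qquad S_{t+1}=S_t\cup\{i\notin S_t:\ \alpha I(i\mid S_t)>1\}.\tag{1}$$
Locating a parent costs $\log H$ nats. The demonstrations supply $L\cdot I(i\mid S_t)$ nats about parent $i$, and the rule adds it when this covers the cost.

### 3.1 Constructed Transformers Implement Greedy Search

**Theorem 1.** *In the setting of Section 2.1, fix $D\ge1$. There are standard transformers $f_H$ of depth $D$, with dimensions and parameter magnitudes $H^{o(1)}$, such that*
$$\limsup_{H\to\infty}\mathcal L(f_H)\le\mathrm{Ent}(Y\mid X_{S_{D-1}}).$$

*Proof Sketch.* The first layer copies columns, as in Wei et al. Each later layer runs single-parent likelihood searches, conditioned on columns already retrieved. A search can confuse a parent with another relative of the target, so the network keeps a shortlist. It averages over that list using a few held-out demonstrations. See Appendix C.2. $\square$

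### 3.2 Can Another Algorithm Do Better?

**Theorem 2.** *In the setting of Section 2.1, fix $D\ge1$. All transformers $f_H$ of depth $D$ and scale $H^{o(1)}$ satisfy*
$$\liminf_{H\to\infty}\mathcal L(f_H)\ge\mathrm{Ent}(Y\mid X_{S_{D-1}}).$$
*Consequently, for each $\varepsilon>0$ there is $c>0$ such that, for large $H$, beating this value by $\varepsilon$ at depth $D$ requires scale greater than $H^c$.*

*Proof Sketch.* We build the prompt from a background prompt by $k+1$ edits, which plant the target column and each of its parents. By the switching lemma, an edit affects any fixed attention query with probability $H^{-1+o(1)}$. It creates or affects only $H^{o(1)}$ of the queries actually made.

Two edits interact only if one affects a query touched by the other. If they share $\gamma\log H$ nats with $\gamma<1$, this has vanishing probability. Until an interaction occurs, every state depends on just one edit. Edits therefore merge into groups no faster than (1) allows, however informative they are jointly. The prediction cannot use a parent that has not merged with the target. See Appendix C.3. $\square$

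> **Takeaway 1.** At fixed depth and subpolynomial scale, greedy search is an asymptotically optimal transformer algorithm for this task. Each layer after the first gives exactly one round.

### 3.3 What Does BMA Achieve?

For finite $\alpha$, let
$$S^\star=\arg\max_{S\subseteq[k]}\big(\alpha I(S)-|S|\big).\tag{2}$$
The objective is supermodular, so the union of two maximizers is a maximizer. By regularity, $S^\star$ is unique. For $\alpha=\infty$, set $S^\star=[k]$.

**Theorem 3.** *In the setting of Section 2.1, $\mathcal L(f_{\mathrm{BMA}})\to\mathrm{Ent}(Y\mid X_{S^\star})$.*

The proof, in Appendix C.4, adapts classical coding arguments to dependent columns. Note that (1) is local ascent from the empty set on the objective that (2) maximizes globally.

## 4 Transformers versus BMA: From One Parent to Many

Let $\mathcal L_D=\mathrm{Ent}(Y\mid X_{S_{D-1}})$ be the optimal limiting loss at depth $D$ and subpolynomial scale. Let $\mathcal L^\star$ be the limiting loss of BMA.

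**Corollary 1.** *For finite regular $\alpha$, we have $S_{D-1}\subseteq S^\star$. If the sets are equal, then $\mathcal L_D=\mathcal L^\star$. Otherwise*
$$\mathcal L_D-\mathcal L^\star>|S^\star\setminus S_{D-1}|/\alpha.$$
*No fixed depth improves on depth $k+1$.*

*Proof.* Suppose $S_t\subseteq S^\star$ and $i\in S_{t+1}\setminus S^\star$. Then $\alpha I(i\mid S^\star)\ge\alpha I(i\mid S_t)>1$, which contradicts maximality. The gap follows by comparing the objective in (2) at $S^\star$ and at $S_{D-1}$. The sets $S_t$ stabilize within $k$ steps. $\square$

For $k=1$, two layers match BMA, and both have the sharp threshold $L\sim\log H/I(Y;X_1)$.

**Corollary 2.** *Let $\pi$ be symmetric in its arguments, let $\alpha$ be regular, and let $D\ge2$. Each limiting loss equals $\mathrm{Ent}(Y)$ unless its condition below holds, in which case it equals $\mathrm{Ent}(Y\mid X_{[k]})$:*
$$\mathcal L_D:\ \ \alpha\,I(Y;X_1)>1,\qquad\qquad\mathcal L^\star:\ \ \alpha\,I(Y;X_{[k]})>k.$$
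*The thresholds coincide if and only if $X_1,\dots,X_k$ are independent given $Y$.*

*Proof.* The sets $S_t$ and $S^\star$ are invariant under permutations, so each is $\emptyset$ or $[k]$. This gives the conditions. Finally,
$$I(Y;X_{[k]})-kI(Y;X_1)=\sum_i\mathrm{Ent}(X_i\mid Y)-\mathrm{Ent}(X_{[k]}\mid Y),$$
which vanishes exactly under conditional independence. $\square$

For example, take uniform signs and majority of three, flipped with probability $0.1$. Then $I(Y;X_1)\approx0.1187$ bits and $I(Y;X_{[3]})\approx0.5310$ bits, so the thresholds are about $8.42\log_2H$ and $5.65\log_2H$. Between them, BMA reaches the noise floor while every transformer in our class is asymptotically no better than a fair coin. For a noisy product of two signs, $I(Y;X_1)=0$, and this failure persists for every $L=H^{o(1)}$.

**Corollary 3.** *For every $k$ there is a binary kernel with $\mathcal L_1>\mathcal L_2>\dots>\mathcal L_{k+1}=\mathcal L^\star$ for all sufficiently large $\alpha$.*

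*Proof.* Take $\mu$ uniform on $\{\pm1\}$ and $\pi(y\mid x)=\frac12\big(1+\frac{y}{k+1}\sum_{i\le k}x_1\cdots x_i\big)$. The kernel $\pi_S$ keeps exactly the terms with $[i]\subseteq S$. Hence $S_t=[t]$ for $t\le k$ and large $\alpha$, and each added parent lowers the entropy. $\square$

> **Takeaway 2.** For symmetric mechanisms, explaining away lowers the number of demonstrations that BMA needs. Transformers of fixed depth and subpolynomial scale gain nothing from it at leading order.

## A Notation and Related Work

**Notation.** Logarithms are natural unless a base is shown. "Whp" means with probability $1-o(1)$. Constants may depend on $k,\pi,\mu,\alpha,D$. For columns, $\pi_S^\otimes$ is the product of $\pi_S$ over all $L+1$ rows, and likewise $\pi^\otimes$ and $\mu^\otimes$. Every vertex counts as its own ancestor and descendant.

**Related Work.** Nichani et al. (2024) and Chen et al. (2024a) study dependency structures that are fixed across prompts. D'Angelo et al. (2025) infer a lag in context, and Wei et al. (2026) infer a tree. Feder and Urbanke (2026) find close agreement between trained transformers and Bayesian predictors on several structured sources.

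Sanford et al. (2023) prove that one small attention layer cannot detect triples, and Kozachinskiy et al. (2025) extend this to infinite precision. Chen et al. (2024b) prove polynomial lower bounds at every fixed depth. Their bounds are worst-case and concern a composition task chosen for that depth, but they need no Lipschitz assumption.

Random restrictions and constant-depth circuits were applied to hard attention by Hahn (2020) and Hao et al. (2022). Ding (2026) proves average-case bounds for sparse attention using a top-$k$ switching lemma, and Hahn and Rofin (2024) bound the sensitivity of softmax transformers. Containment in $\mathsf{AC}^0$ cannot by itself give Theorem 2, because exhaustive search over parent tuples lies in $\mathsf{AC}^0$ when $L=O(\log H)$. We know of no earlier sharp information threshold separating softmax transformers of every fixed depth from the Bayes predictor.

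The idea of tracking which parts of a planted object a computation depends on is due to Rossman (2008). We add an induction over attention queries and a change of measure for noisily correlated parts, which produces the information threshold.

For independent covariates, thresholds like those in Theorem 3 are known from sparse recovery (Atia and Saligrama, 2012; Scarlett and Cevher, 2017). Our converse for BMA uses soft covering (Wyner, 1975). Rule (1) is a form of successive decoding, and the kernel in Corollary 3 is a staircase function (Abbe et al., 2022).

## B Conclusion

For random causal graphs with $k$ parents and a block of roots, the optimal transformer of fixed depth and subpolynomial scale is described by the recursion (1). BMA is described by the maximization (2).

**Limitations and Future Work.** The results are asymptotic and concern representation. The lower bound covers every training procedure whose output has subpolynomial scale, but we do not show that training finds the construction. It does not cover arbitrary polynomial weights, growing depth, or long chains of thought. It also uses the fact that the loss is averaged over positions. Single-root graphs and continuous tokens remain to be treated.

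## C Definitions and Proofs

### C.1 Two Auxiliary Lemmas

Two positions are *related* if they have a common ancestor. A position is *clean* if none of its ancestors has related parents in two different slots.

Given the graph, groups of columns with disjoint ancestor sets are independent. By induction, a clean column has law $\mu^\otimes$. If $h>H_0$ is clean, the rows of $(x_{\mathrm{pa}(h)},x_h)$ are i.i.d. copies of $(X_{[k]},Y)$.

**Lemma 1.** *There is $M=H^{o(1)}$ such that whp every vertex has at most $M$ ancestors and $M$ descendants, even in the union of two independent graphs. Whp a single graph has $H^{o(1)}$ unclean positions.*

*Proof.* In the union, each non-root has $2k$ uniform parents. Find the descendants of a vertex by scanning upward. Find its non-root ancestors by scanning downward, revealing only which pending parent pointers equal the current position. In either scan, if $n$ vertices have been found, position $j>H_0$ is added with probability at most $2kn/(j-1)$.

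An addition multiplies $n(n+1)\cdots(n+q-1)$ by $1+q/n$. The final count therefore satisfies
$$\mathbb E\,n^q\le q!\prod_{j>H_0}\Big(1+\frac{2kq}{j-1}\Big)\le q!\,(eH/H_0)^{2kq}.$$
For $q=\lceil3\log H\rceil$, the count exceeds $eq(eH/H_0)^{2k}$ with probability at most $H^{-3}$. There are at most $2kn$ root ancestors. A union bound gives $M$.

If the graph on $[j-1]$ obeys these bounds, each of its vertices has at most $M^2$ relatives. Then $j$ has two related parents with probability at most $k^2M^2/H_0$. By Markov's inequality, whp there are $H^{o(1)}$ such vertices. Each has at most $M$ descendants. $\square$

In particular, the uniform target $h$ is clean whp.

**Lemma 2** (Validation). *Suppose $n$ predictors have log-losses bounded by a constant on $L'+1$ i.i.d. rows. Mix them with weights proportional to their likelihoods on the first $L'$ rows. If $\log(2n)=o(L')$, the mixture's expected loss on the last row is at most that of the best predictor plus $o(1)$.*

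*Proof.* The weights minimize the weighted empirical loss minus $1/L'$ times their entropy. So the weighted empirical loss is within $(\log n)/L'$ of the smallest empirical loss. By Hoeffding's inequality, the largest difference between an empirical and an expected loss has mean $O(\sqrt{\log(2n)/L'})$. Convexity of $-\log$ finishes the proof. $\square$

Put $J=\lceil M^2\log H\rceil$ and $L'=\lceil\sqrt{\log J\log H}\rceil$. Then $\log J=o(L')$ and $L'=o(\log H)$. We reserve $L'$ demonstrations for validation and call the others *search rows*.

### C.2 Proof of Theorem 1

For $D=1$, predict $\mu$. For $\alpha=\infty$, discard demonstrations to reach a large finite regular $\alpha$ with the same greedy sets. So assume $D\ge2$ and $\alpha<\infty$.

Colour the positions independently and uniformly with $J$ colours. Whp every colour occurs among the roots, and no parent of $h$ shares its colour with another relative of $h$. The second property fails with probability at most $kM^2/J+o(1)$. Fix a colouring that has the first property and has the second whp.

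**An idealized network.** In layer 1, token $(L+1,j)$ copies the demonstration entries of columns $j$ and $j+1$.

After layer $t+1$, token $(L+1,h-1)$ holds a tuple $v^c$ of candidate parent columns for each colour assignment $c\in[J]^{S_t}$. The next layer has one head for each $c$, each $i\in S_{t+1}\setminus S_t$, and each colour. This head attends to the last-row positions $j<h$ of that colour, with score
$$\log^2H\sum_{l\text{ search}}\log\pi_{S_t\cup\{i\}}\big(x_h^l\mid (v^c)^l,x_j^l\big)$$
and value $x_j$. Appending the outputs gives the candidates indexed by $[J]^{S_{t+1}}$.

Symbols are one-hot vectors, and we extend functions of symbols multilinearly to mixtures. The score is then the inner product of $x_j$ with a vector computed by the preceding feedforward block. The last feedforward block applies Lemma 2 to the predictors $\pi_{S_{D-1}}(\cdot\mid (v^c)^l)$.

**The true tuple is a candidate.** Condition on the graph and $h$. Assume that $h$ is clean and that the conclusions of Lemma 1 and the colouring property hold. Write $p=\mathrm{pa}(h)$ and $S=S_t$, and fix $i\in S_{t+1}\setminus S$. Set
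$$Z_j=\sum_{l\text{ search}}\log\frac{\pi_{S\cup\{i\}}(x_h^l\mid x^l_{p_S},x_j^l)}{\pi_S(x_h^l\mid x^l_{p_S})},$$
and choose $1<\theta<\alpha I(i\mid S)$. By the law of large numbers, $Z_{p_i}\ge\theta\log H+1$ whp. Every competitor $j\ne p_i$ is of one of three kinds.

- If $j$ is related to $h$, its colour differs from that of $p_i$.
- If $j$ is unrelated to $h$ and clean, then $\mathbb Ee^{Z_j}=1$. Hence $\mathbb P(Z_j\ge\theta\log H)\le H^{-\theta}$.
- If $j$ is unrelated to $h$ and unclean, the summands are i.i.d. and bounded, and their mean is nonpositive by Gibbs' inequality. Hoeffding's inequality gives $\mathbb P(Z_j\ge\theta\log H)\le H^{-\Omega(1)}$. There are $H^{o(1)}$ such $j$.

So whp $p_i$ wins within its colour by a margin of at least one. By induction on $t$, the heads indexed by the true colours put weight $1-H^{-\omega(1)}$ on the true parents.

The attention weights of these heads depend only on the search rows. Given the search rows, the validation rows and the last row are i.i.d., so Lemma 2 applies with $n\le J^k$. All predictions are at least $\pi_{\min}$, so exceptional events cost $o(1)$. The loss is at most $\mathrm{Ent}(Y\mid X_{S_{D-1}})+o(1)$.

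**Realization.** Let the positional embedding contain the colour, a last-row indicator, and the $\pm1$ binary codes of the position and of the tokens to be copied. Multiplying inner products of codes by $\log^2H$ implements copying with error $H^{-\omega(1)}$. Score penalties of size $H^{o(1)}$ implement the masks with the same accuracy.

Each token-wise map is a bounded composition of affine maps and coordinatewise squares, exponentials and logarithms. Since $\pi_{\min}^{L'}=H^{-o(1)}$, these have Lipschitz constants $H^{o(1)}$ on the ranges that occur. Replace each univariate function by a piecewise linear interpolant with error $\delta$, constant outside that range. This takes $H^{o(1)}/\delta$ ReLUs and changes the output logits by at most $H^{o(1)}\delta$, where both factors $H^{o(1)}$ are independent of $\delta$. A sufficiently small $\delta=H^{-o(1)}$ completes the construction. $\square$

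### C.3 Proof of Theorem 2

#### Step 1: From softmax to retrieval

A *retrieval network* with $K$ heads has state sets $\mathcal Z_0=[N]\times\mathcal V$ and $\mathcal Z_{t+1}=\mathcal Z_t^{K+1}$. The position of a state is that of its first component. Each $q\in\mathcal Z_t$ comes with $K$ total orders on $\mathcal Z_t$. Each order ranks the states whose position is at most that of $q$ above all other states.

On a prompt $x$, the state $\zeta_u^0(x)$ is the position $u$ with its token. Write $Z_t(x)=\{\zeta_u^t(x):u\in[N]\}$. Then
$$\zeta_u^{t+1}=(\zeta_u^t,w_1,\dots,w_K),$$
where the *winner* $w_a$ is the best element of $Z_t(x)$ in the $a$-th order of $\zeta_u^t$. Note that $\zeta_u^t$ depends only on the tokens up to $u$.

**Lemma 3.** *For a transformer of depth $D$ and scale $H^{o(1)}$, there are a retrieval network with $H^{o(1)}$ heads and a map $\phi_D$ such that whp $\max_u\|\phi_D(\zeta_u^D)-z_u^D\|_\infty\le1/\log H$.*

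*Proof.* Let $\delta=(4B^3)^{-D}/\log H$, and replace each head by $\lceil(B\log H/\delta)^2\rceil$ copies. For each copy and each pair $v\le u$, draw an independent standard Gumbel variable.

Let $\phi_0$ be the embedding. Given $\phi_t$, a state $q$ at position $u$ ranks a state $w$ at position $v\le u$ by $s_{t,a,u,v}(\phi_t(q),\phi_t(w))$ plus the Gumbel variable. Break ties arbitrarily. Define $\phi_{t+1}$ by applying $\Psi_{t,u}$, with each head's output replaced by the average value of its copies' winners.

Fix the prompt and the variables of earlier layers. By the Gumbel-max identity, the winners are i.i.d. samples from the softmax of the decoded scores. By Hoeffding's inequality, all averages in all layers are within $\delta$ of their means, except with probability $2DNB^2e^{-(\log H)^2/2}$.

A state error $\epsilon_t$ changes each softmax by at most $2B\epsilon_t$ in $\ell_1$. Thus $\epsilon_{t+1}\le B(3B^2\epsilon_t+\delta)$, and $\epsilon_D\le(4B^3)^D\delta$. Fix the Gumbel variables by averaging over prompts. $\square$

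Fix this network. Its state sets have size $\exp(H^{o(1)})$.

#### Step 2: Few resamplings affect any query

Write the prompt as $x(\omega)$, where $\omega$ has independent, finite-valued coordinates. For a root $j$, $\omega_j$ is its column. Otherwise $\omega_j$ consists of $\mathrm{pa}(j)$ and independent draws $\xi_j^l(s)\sim\pi(\cdot\mid s)$ for all rows $l$ and all $s\in\mathcal V^k$. The tokens are $x_j^l=\xi_j^l(x^l_{\mathrm{pa}(j)})$.

Let $\omega'$ be an independent copy, let $\Gamma$ be the union of the two graphs, and let $A(j)$ be the ancestors of $j$ in $\Gamma$. Let $x\langle j\rangle$ be the prompt generated from $\omega'$ on $A(j)$ and $\omega$ elsewhere.

The unordered pairs $\{\omega_j,\omega_j'\}$ determine $\Gamma$. Given these pairs, their orderings are independent and uniform. So exchanging $\omega$ and $\omega'$ on a set chosen from $\Gamma$ and independent randomness preserves their joint law. In particular, for an independent uniform target $h$, the pair $(h,x\langle h\rangle)$ has the law of the task.

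We use the iterated switching lemma (Håstad, 1986; Linial et al., 1993) in the following form. For each fixed circuit depth there is $C\ge1$ with this property. Suppose $g$ has an unbounded fan-in AND/OR/NOT circuit of that depth and size at most $2^\tau$, where $\tau\ge2$. Leave each variable free independently with probability $(C\tau)^{-C}$, and fix the others uniformly. Then the restricted function has decision-tree depth at most $C\tau$, except with probability $2^{-\tau}$.

Call a coordinate sensitive at $b$ if flipping it changes $g(b)$. For uniform $b$,
$$\mathbb P\big(g\text{ has at least }4(C\tau)^{C+1}\text{ sensitive coordinates at }b\big)\le2^{1-\tau}.\tag{3}$$
Indeed, restrict the non-free variables to their values in such a $b$. By Chebyshev's inequality, more than $C\tau$ sensitive coordinates stay free with probability at least $1/2$. The decision-tree depth then exceeds $C\tau$.

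**Lemma 4.** *Let $\mathcal F$ be a family of $\exp(H^{o(1)})$ Boolean functions of the one-hot prompt, with circuits of bounded depth and size $\exp(H^{o(1)})$. There is $s=H^{o(1)}$ such that whp every $f\in\mathcal F$ has $f(x\langle j\rangle)\ne f(x(\omega))$ for at most $s$ indices $j$.*

*Proof.* Condition on the unordered pairs, and assume that $\Gamma$ obeys Lemma 1. Each $A(j)$ meets at most $M^2$ of the sets $A(j')$, including itself. So the indices split into $M^2$ classes within which these sets are disjoint.

Fix a class $\mathcal C$ and $f\in\mathcal F$. For $b\in\{0,1\}^{\mathcal C}$, exchange $\omega$ and $\omega'$ on $\bigcup_{b_j=1}A(j)$. Let $g(b)$ be the value of $f$ on the prompt generated by the first copy. Each token depends on at most $M$ bits of $b$, so $g$ has a circuit of bounded depth and size $\exp(H^{o(1)})$.

The sensitive coordinates at $b$ are exactly the indices in $\mathcal C$ counted by the lemma for the exchanged pair. For uniform $b$, that pair has the law of $(\omega,\omega')$. Apply (3) with $\tau=H^{o(1)}$ such that $2^\tau$ exceeds both the circuit size and $HM^2|\mathcal F|$. Take a union bound over $\mathcal C$ and $f$. $\square$

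We now define numbers $n_t,r_t,s_t=H^{o(1)}$ recursively. Start with $n_0=M^2$, and let $r_t=\lceil2(L+1)n_t\log H\rceil$.

For $q\in\mathcal Z_t$, the *window* $W_q\subseteq\mathcal Z_t$ consists of the states that, in some order of $q$, rank no lower than the $r_t$-th best element of $Z_t(x(\omega))$. Windows depend only on $\omega$. Define
$$\Delta_t(x)=Z_t(x)\,\triangle\,Z_t(x(\omega)),\qquad Q_t(\Delta)=\Delta\cup\{q\in Z_t(x(\omega)):W_q\cap\Delta\ne\emptyset\}.$$
Thus $\Delta_t(x)$ contains the old and new states of the changed tokens. The map $Q_t$ adds the background queries whose windows contain one of them.

If $\Delta_t(x)$ meets $W_q$, then the set of the $r_t$ best states changes in some order of $q$. That set has small circuits, for the following reasons.

- Membership of $(q,w_1,\dots,w_K)$ in $Z_{t+1}(x)$ is one conjunction: $q$ and all $w_a$ are in $Z_t(x)$, and no state above $w_a$ in the $a$-th order is.
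- The statement that a given set is the set of $r_t$ best states is likewise one conjunction.
- Each of the $H^{o(1)}$ bits encoding that set is a disjunction of at most $|\mathcal Z_t|^{r_t}$ such conjunctions.

Lemma 4 therefore gives $s_t=H^{o(1)}$ such that whp
$$\#\{j:\Delta_t(x\langle j\rangle)\cap W_q\ne\emptyset\}\le s_t\quad\text{for all }q\in\mathcal Z_t.\tag{4}$$
This covers every possible query, including those that do not occur in the background prompt. Set $n_{t+1}=n_t+s_t$.

When (4) holds for all $t<D$ and $\Gamma$ obeys Lemma 1, every token $u$ satisfies
$$\#\{j:\zeta_u^t(x\langle j\rangle)\ne\zeta_u^t(x(\omega))\}\le n_t\qquad(t\le D).\tag{5}$$
For $t=0$, such a $j$ shares a $\Gamma$-ancestor with the column of $u$. For the induction step, an unchanged query whose window is missed has unchanged winners.

By (4) and (5), $\sum_j|Q_t(\Delta_t(x\langle j\rangle))|\le2Nn_{t+1}$. The target $h$ is uniform on at least $H/2$ values. By Markov's inequality, whp for all $t<D$,
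$$x\langle h\rangle\text{ changes the states of fewer than }r_t\text{ tokens at layer }t,\qquad|Q_t(\Delta_t(x\langle h\rangle))|\le2r_{t+1}.\tag{6}$$

#### Step 3: Splitting one resampling into $k+1$ edits

Let $p_1,\dots,p_k$ be the parents of $h$ under $\omega'$. Let $\bar x_i$ and $y$ be columns $p_i$ and $h$ of $x(\omega')$. Let $\Gamma^-$ be $\Gamma$ without these $k$ parent edges. Let $A_0$ be the ancestors of $h$ in $\Gamma^-$, and let $A_i=A(p_i)$.

For $E\subseteq\{0,\dots,k\}$, generate the hybrid prompt $x[E]$ from $\omega'$ on $\bigcup_{a\in E}A_a$ and $\omega$ elsewhere. There is one exception: if $0\in E$, column $h$ is set to $y$. Later columns are computed from it as usual. Then
$$x[\emptyset]=x(\omega),\qquad x[\{i\}]=x\langle p_i\rangle\ \ (i\ge1),\qquad x[\{0,\dots,k\}]=x\langle h\rangle.$$
The hybrid $x[E]$ is determined by $\omega$ and the *edits* $e_E=(e_a)_{a\in E}$, where
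$$e_0=(h,\omega'|_{A_0\setminus\{h\}},y),\qquad e_i=(p_i,\omega'|_{A_i}).$$
Let $e_0^l$ be $e_0$ with $y$ replaced by its single entry $y^l$. Together with $\omega$, it determines row $l$ of $x[\{0\}]$.

Fix $\gamma\in(0,1)$ larger than every value $\alpha I(i\mid S)$ that is below one. Let $\mathcal H$ be the event that $\Gamma$ obeys Lemma 1 and the following hold:

1. The sets of $\Gamma^-$-descendants of $A_0,\dots,A_k$ are pairwise disjoint.
2. Every $p_i$ is clean in the graph of $\omega'$.
3. Whenever $\alpha I(i\mid S)<1$, we have $\pi^\otimes_{S\cup\{i\}}(y\mid\bar x_S,\bar x_i)\le H^\gamma\pi_S^\otimes(y\mid\bar x_S)$.

This event holds whp. Given $(\Gamma^-,h)$, the $p_i$ are independent and uniform. If $\Gamma^-$ obeys Lemma 1, each pair violates item 1 with probability at most $M^4/H_0$. Item 2 follows from Lemma 1. Item 3 is the law of large numbers when $\alpha<\infty$. When $\alpha=\infty$, the two kernels in item 3 are equal.

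**Lemma 5.** *Fix $\omega$. Let $(U,V)$ be one of the following pairs, in either order, where $i,i'\ge1$:*

*(a) $(e_i,e_{i'})$ with $i\ne i'$;*

*(b) $(e_0^l,e_i)$;*

*(c) $(e_{\{0\}\cup S},e_i)$ with $i\notin S$ and $\alpha I(i\mid S)<1$.*

*There are sub-probability vectors $\lambda,\lambda'$ such that, uniformly in $\omega$,*
$$\mathbb P(\mathcal H,U=a,V=b\mid\omega)\le H^{\gamma+o(1)}\lambda(a)\lambda'(b).$$

*Proof.* Given $\omega$, the set $A(j)$ is found by exploring $\omega'$ only inside $A(j)$. So each possible value $w$ of the partial assignment $\omega'|_{A(j)}$ occurs exactly when $\omega'$ extends $w$. Write $\rho(w)$ for the probability of this cylinder event. These probabilities sum to one. The same holds for $w_0=\omega'|_{A_0\setminus\{h\}}$, given $h$.

Define
$$\nu^0(h,w_0)=\frac{\rho(w_0)}{H-H_0},\qquad \nu_h(p,w)=\frac{\rho(w)\,\mathbf 1[p<h,\ p\text{ clean under }w]}{h-1}.$$
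Under $\nu_h$, the edits that produce a given column $\bar x$ have total mass at most $\mu^\otimes(\bar x)$.

On $\mathcal H$, the domains of the $k+1$ partial assignments are disjoint and avoid $h$. Independence of the coordinates of $\omega'$ gives
$$\mathbb P(\mathcal H,e_0,\dots,e_k\mid\omega)\le\nu^0(h,w_0)\prod_{i=1}^k\nu_h(e_i)\;\pi^\otimes(y\mid\bar x_{[k]}).$$
Summing out the edits outside a set $R\subseteq[k]$ yields
$$\mathbb P(\mathcal H,e_0,e_R\mid\omega)\le\nu^0(h,w_0)\prod_{i\in R}\nu_h(e_i)\;\pi_R^\otimes(y\mid\bar x_R).\tag{7}$$
Moreover $\nu_h\le(H/H_0)\,\nu_{H+1}$, which removes the dependence on $h$ at a cost of $H^{o(1)}$.

For (a), take $R=\{i,i'\}$ and sum out $e_0$. For (b), take $R=\{i\}$, sum out the other rows of $y$, and bound the remaining kernel factor by $d$ times the uniform law. For (c), take $R=S\cup\{i\}$ and use item 3. $\square$

#### Step 4: Edits that do not interfere remain separate

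Let $\mathcal P_0$ be the partition of $\{0,\dots,k\}$ into singletons. For $t\ge1$, let $\mathcal P_t$ consist of the block $\{0\}\cup S_{t-1}$ and singletons.

Say that layer $t$ *splits* if each token $u$ has a block $P(u)\in\mathcal P_t$ such that
$$\zeta_u^t(x[E])=\zeta_u^t(x[E\cap P(u)])\quad\text{for every union }E\text{ of blocks of }\mathcal P_t.$$
Every hybrid is computed along edges of $\Gamma^-$, so item 1 implies that layer 0 splits.

Write $\Delta^P=\Delta_t(x[P])$. If layer $t$ splits, then for each union $E$ of blocks,
$$\Delta_t(x[E])=\bigcup_{P\in\mathcal P_t,\,P\subseteq E}\Delta^P\subseteq\Delta_t(x\langle h\rangle).\tag{8}$$
An ordered pair of blocks $(P,P')$ *interferes* if $\Delta^{P'}$ meets $W_q$ for some $q\in Q_t(\Delta^P)$.

**Lemma 6.** *Suppose that layer $t$ splits and (6) holds. Suppose also that every interfering pair lies inside one block of $\mathcal P_{t+1}$. Then layer $t+1$ splits.*

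*Proof.* Fix $u$ and let $q_0=\zeta_u^t(x[\emptyset])$. Choose a block $P\in\mathcal P_t$ by the first rule that applies:

- If $q_0\in\Delta^{P(u)}$, take $P=P(u)$.
- If some $\Delta^P$ meets $W_{q_0}$, take such a $P$.
- Otherwise take any $P$.

Let $\widehat P\in\mathcal P_{t+1}$ contain $P$, and let $E$ be a union of blocks of $\mathcal P_{t+1}$. Token $u$ has the same layer-$t$ state $q$ in $x[E]$ and in $x[E\cap\widehat P]$. Under the first rule this is because $P(u)\subseteq\widehat P$. Under the other rules both states equal $q_0$.

The window $W_q$ misses $\Delta^{P'}$ for every block $P'\not\subseteq\widehat P$. Under the first two rules, this follows from $q\in Q_t(\Delta^P)$ and the hypothesis. Under the third it is immediate. By (8), the sets $Z_t(x[E])$ and $Z_t(x[E\cap\widehat P])$ agree on $W_q$.

By (6) and (8), each of these sets lacks fewer than $r_t$ background states. So in each order of $q$, the winner of each set lies in $W_q$. Each winner thus belongs to both sets, and the winners coincide. Hence $\widehat P$ is a valid block for $u$ at layer $t+1$. $\square$

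#### Step 5: Interference is unlikely

**Lemma 7.** *Let $\kappa$ be a sub-probability measure on a finite product set, with second marginal $\kappa_2$. Suppose $\kappa(a,b)\le\Lambda\,\lambda(a)\lambda'(b)$ for sub-probability vectors $\lambda,\lambda'$. If a relation $\mathcal R$ satisfies $\kappa_2\{b:(a,b)\in\mathcal R\}\le\eta$ for every $a$, then $\kappa(\mathcal R)\le2\sqrt{\Lambda\eta}$.*

*Proof.* Let $\theta>0$. The values $b$ with $\kappa_2(b)\le\theta\lambda'(b)$ have total mass at most $\theta$. For all other $b$, we have $\kappa(a,b)\le\Lambda\lambda(a)\kappa_2(b)/\theta$. Hence $\kappa(\mathcal R)\le\theta+\Lambda\eta/\theta$. Optimize over $\theta$. $\square$

Let $\mathcal G_t$ be the event that $\mathcal H$ holds, that (4) and (6) hold at all layers, and that layer $t$ splits. We know that $\mathcal G_0$ holds whp. We show by induction that $\mathcal G_D$ does.

Fix $\omega$ and blocks $P,P'\in\mathcal P_t$ that lie in different blocks of $\mathcal P_{t+1}$. Let $\kappa$ be the conditional law of $(e_P,e_{P'})$ given $\omega$, restricted to $\mathcal G_t$ and not normalized. The target $h$ is independent of $(\omega,\omega')$. So (8) and (4) give, for every fixed $q$,
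$$\mathbb P(\mathcal G_t,\ \Delta^{P'}\cap W_q\ne\emptyset\mid\omega)\le2s_t/H.$$
Let $\mathcal R$ be the relation that $|Q_t(\Delta^P)|\le2r_{t+1}$ and $(P,P')$ interferes. The size condition holds on $\mathcal G_t$ by (6) and (8). The set $Q_t(\Delta^P)$ is determined by $\omega$ and $e_P$. A union bound over it shows that Lemma 7 applies with
$$\eta=4r_{t+1}s_t/H=H^{-1+o(1)}.$$
There are three cases.

- If neither block contains $0$, use Lemma 5(a).
- If $t\ge1$ and the blocks are $\{0\}\cup S_{t-1}$ and $\{i\}$, then $i\notin S_t$. By (1) and regularity, $\alpha I(i\mid S_{t-1})<1$. Use Lemma 5(c).
- If $t=0$ and the blocks are $\{0\}$ and $\{i\}$, divide $\Delta^{\{0\}}$ into its $L+1$ rows. The map $Q_0$ commutes with unions, so interference must occur for a single row. Repeat the argument for each row, with $e_0^l$ in place of $e_0$, and use Lemma 5(b).

In each case, interference on $\mathcal G_t$ has probability at most $H^{-(1-\gamma)/2+o(1)}$. Lemma 6 completes the induction.

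#### Step 6: The loss

Let $S=S_{D-1}$ and $u=(L+1,h-1)$. The set of $j<h$ with $\zeta_u^D(x\langle j\rangle)\ne\zeta_u^D(x(\omega))$ does not depend on $\omega_h'$. By (5), it contains some $p_i$ with probability at most $kn_D/H_0+o(1)$.

So whp no singleton edit $i\ge1$ changes $\zeta_u^D$. Since layer $D$ splits, whp
$$\zeta_u^D(x\langle h\rangle)=\zeta_u^D(x[\{0\}\cup S]).$$
Let $\tilde f$ be the prediction decoded from the right side. By causality, it is determined by $(\omega,e_0,e_S)$ and does not depend on $y^{L+1}$. Write $\beta=\pi_S(y^{L+1}\mid\bar x_S^{L+1})$. Applying (7) with $R=S$, and summing over $y^{L+1}$ first, gives
$$\mathbb E\big[\mathbf 1_{\mathcal H}\,\tilde f(y^{L+1})/\beta\big]\le1.$$

Let $f$ be the transformer's prediction on $x\langle h\rangle$. By Lemma 3, there is an event $\mathcal G\subseteq\mathcal H$ of probability $1-o(1)$ on which $\|f-\tilde f\|_\infty=o(1)$. Using $-\log a\ge1-a$ and $\beta\ge\pi_{\min}$,
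$$\mathcal L(f_H)\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(-\log\beta+1-\frac{f(y^{L+1})}{\beta}\Big)\Big]\ge\mathbb E[-\log\beta]-o(1).$$
The position $h$ is clean under $\omega'$ whp, so $\mathbb E[-\log\beta]\to\mathrm{Ent}(Y\mid X_S)$.

If the last assertion of the theorem failed, there would be lengths $H_n\to\infty$ and transformers of scale at most $H_n^{1/n}$ that beat this limit by $\varepsilon$. This contradicts the bound just proved. $\square$

### C.4 Proof of Theorem 3

First let $\alpha<\infty$, and write $S=S^\star$ and $p=\mathrm{pa}(h)$.

**Upper bound.** The maximizer is unique, so there is $\epsilon>0$ with $\alpha I(T\mid S\setminus T)>|T|+2\epsilon$ for all nonempty $T\subseteq S$. Let $n=L-L'$, and let $\hat I$ be empirical mutual information on the search rows. Shortlist the tuples $j\in[h-1]^S$ with
$$n\,\hat I(x_{j_T};\,x_h,x_{j_{S\setminus T}})\ge(|T|+\epsilon)\log H\quad\text{for all nonempty }T\subseteq S.$$
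The true tuple passes whp.

Condition on $h$ and a graph that obeys Lemma 1. For a tuple $j$, join the related positions in $\{h\}\cup\{j_i:i\in S\}$. Let $T$ index the entries outside the component of $h$. At most $H^{|T|}M^{2k^2}$ tuples have a given $T$, and for these $x_{j_T}$ is independent of $(x_h,x_{j_{S\setminus T}})$.

Empirical mutual information is at most the KL divergence from the empirical law to any product law. The divergence to the true law exceeds $a$ with probability at most $(n+1)^{d^{k+1}}e^{-na}$ (Cover and Thomas, 2006, Theorem 11.2.1). So a tuple with $T\ne\emptyset$ passes with probability at most $H^{-|T|-\epsilon+o(1)}$.

Whp the shortlist therefore has at most $M^{2k^2}$ members. Apply Lemma 2 to the predictors $\pi_S(\cdot\mid x_j^l)$, and predict $\mu$ if the list is empty. The loss is at most $\mathrm{Ent}(Y\mid X_S)+o(1)$, and BMA does at least as well.

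**Lower bound.** There is $\epsilon>0$ with $\alpha I(U\mid S)<(1-2\epsilon)|U|$ for all nonempty $U\subseteq[k]\setminus S$. Generate each $p_i$, $i\notin S$, by drawing a list of $n=\lceil H^{1-\epsilon}\rceil$ independent uniform positions in $[h-1]$ and choosing a uniform entry.

Call an entry of these lists, or of $p_S$, *good* if it is clean and unrelated to all other entries. By Lemma 1, each entry is good with probability $1-o(1)$. So whp all true parents are good and each list has at least $n/2$ good entries.

Condition on this event, on $h$, on the graph before $h$, on $p_S$, and on the lists. The good columns are i.i.d. from $\mu^\otimes$. The chosen entries are independent and uniform among the good entries of their lists.

Let $\mathbb P$ be the joint law of $(x_1,\dots,x_h)$. Let $\mathbb Q$ be the law in which $x_h$ is instead drawn from $\pi_S^\otimes(\cdot\mid x_{p_S})$. The likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ is the average of
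$$\pi^\otimes(x_h\mid x_{p_S},x_j)\big/\pi_S^\otimes(x_h\mid x_{p_S})$$
over tuples $j$ with one good entry from each list.

Write $\Lambda=\sum_U\Lambda_U$, according to the set $U$ on which $j$ agrees with the chosen tuple. Given the chosen entries, the parents' columns and $x_h$, the mean of $\Lambda_U$ is at most
$$(2/n)^{|U|}\;\pi^\otimes_{S\cup U}(x_h\mid x_{p_{S\cup U}})\big/\pi_S^\otimes(x_h\mid x_{p_S}).$$
This equals one for $U=\emptyset$. For $U\ne\emptyset$ it is at most $H^{-\epsilon+o(1)}$ whp, by the law of large numbers.

Hence there is an event $F$ of probability $1-o(1)$ with $\mathbb E[\mathbf 1_F\Lambda]\le1+o(1)$. By Jensen's inequality, the Hellinger affinity satisfies
$$\mathbb E\,\Lambda^{-1/2}\ge\mathbb P(F)^{3/2}\,\mathbb E[\mathbf 1_F\Lambda]^{-1/2}\ge1-o(1).$$
So $\mathbb P$ and $\mathbb Q$ are within $o(1)$ in total variation.

BMA has bounded loss and is a function of $x_1,\dots,x_{h-1}$ and $x_h^{1:L}$. Under $\mathbb Q$, every such predictor has loss at least $\mathrm{Ent}(Y\mid X_S)$. This proves the lower bound.

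**The case $\alpha=\infty$.** More demonstrations cannot increase the Bayes loss. For finite $\alpha$, (2) gives $\mathrm{Ent}(Y\mid X_{S^\star})\le\mathrm{Ent}(Y\mid X_{[k]})+k/\alpha$, and we let $\alpha$ grow. Conversely, even a predictor that knows the graph has loss at least $\mathrm{Ent}(Y\mid X_{[k]})-o(1)$. $\square$
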